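\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof:}}{~$\dashv$\medskip}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\K{\mathbf{K}}
\def\KB{\mathbf{KB}}
\def\KDB{\mathbf{KDB}}
\def\KTB{\mathbf{KTB}}
\def\Alt{\mathbf{KTB.Alt}}
\def\var{\mathrm{var}}
\begin{document}
\title{About the unification types of the normal extensions of $\KB$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unifier of a modal formula is a substitution that turns it into a theorem.
We compare unifiers on the variables of that formula.
A logic is unitary if each unifiable formula has a most general unifier, and nullary if some unifiable formula lacks a minimal complete set of unifiers.
Balbiani and Gencer showed that the logics between $\KB$ and $\KTB$ are nullary for unification with parameters.
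We determine the type with parameters of every normal extension of $\KB$: it is unitary if the logic is pretransitive and nullary otherwise.
A single formula, with one variable and one parameter, witnesses all the nullary cases.
The same dichotomy holds for tense logics.
Without parameters, no extension of $\KB$ is infinitary, but the dichotomy fails: $\Alt_n$ is unitary for $n\leq2$, finitary for $n=3$ and nullary for $n\geq4$.
\end{abstract}

\section{Introduction}

To unify a formula in a modal logic is to find a substitution that makes it a theorem.
One would like to describe all such substitutions as the instances of an irredundant family, called a minimal complete set.
The unification type of the logic records how far this is possible~\cite{BaGh,Dzik}.
It is unitary, finitary or infinitary according to the sizes of the families needed, and nullary if for some unifiable formula there is no such family.
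The question comes in two forms: in unification with parameters some atoms may not be replaced, whereas in elementary unification there are no such atoms.

Many types are known.
For example, $\mathbf{S5}$ is unitary~\cite{BaGh}, $\mathbf{K4}$ and $\mathbf{S4}$ are finitary~\cite{Ghi}, and so is $\K+\Box^n\bot$ for $n\geq2$ (see~\cite{Luk}).
Je\v{r}\'abek~\cite{Jer} proved that $\K$ is nullary, and his argument was carried over, with parameters, to $\mathbf{KD}$ and $\mathbf{KT}$~\cite{Bal,BG17}.
Balbiani and Gencer proved that $\KB$, $\KDB$ and $\KTB$ are nullary with parameters~\cite{BG19}, and later treated all logics between $\KB$ and $\KTB$~\cite{BG20}.
This interval contains no proper extension of $\KTB$.
Moreover, the proof in~\cite{BG19} unravels two models and joins them by a new path, and these operations need not preserve the axioms of a stronger logic.

In this paper we treat all normal extensions of $\KB$, whether Kripke complete or not.
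Call a logic {\it pretransitive} if it contains $\Box^{\leq n}x\rightarrow\Box^{\leq n+1}x$ for some $n$.
\begin{itemize}
\item With parameters, an extension of $\KB$ is unitary if it is pretransitive, and nullary otherwise.
In the second case, one fixed formula with one variable and one parameter is nullary in the logic and in all its normal sublogics (Theorem~\ref{th:main}).
\item Without parameters, an extension of $\KB$ is never infinitary, and it is unitary exactly when it is pretransitive (Theorem~\ref{th:elem}).
Both remaining types occur: $\Alt_3$ is finitary and $\Alt_n$ is nullary for $n\geq4$ (Theorem~\ref{th:alt}).
So the parameter in Theorem~\ref{th:main} cannot be removed.
\item The dichotomy with parameters extends to all tense logics and, given enough parameters, to all cyclic logics with finitely many modalities (Theorem~\ref{th:cyclic}).
\end{itemize}
The unitary half of the dichotomy is the known argument for discriminator varieties~\cite{Bur,KK}; see also~\cite{BaGo} on projective unification.
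The new half is the nullary one.
From~\cite{Jer} we take the shape of the formula and of its unifiers, and from~\cite{BG19} the idea of orienting a symmetric relation by three colours.
Our proof never alters a frame.
It finds a long oriented chain in the canonical model and applies different substitutions near its two ends.
Other borrowed ideas are credited where they are used.

We compare unifiers on the variables of the formula to be unified, as is usual in modal logic.
In~\cite{BG19,Jer} they are compared on all variables, and in general the two conventions can give different types~\cite{BFG}.
Our theorems refer to the first convention.
Section~\ref{s:variants} states what we can prove for the second.

\section{Syntax}

This section fixes the language.

\paragraph{Formulas}
The {\it atoms} are countably infinitely many {\it variables} $x,y,z,\ldots$ and the members of a countable set $\mathit{PAR}$ of {\it parameters}.
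Unification is {\it elementary} if $\mathit{PAR}=\emptyset$ and {\it with parameters} otherwise.
Formulas are built from atoms with $\bot,\neg,\vee,\Box$.
The other connectives are abbreviations, and $\var(\varphi)$ is the set of variables of $\varphi$.
We put
\begin{itemize}
\item $\Box^{\leq n}\varphi=\varphi\wedge\Box\varphi\wedge\ldots\wedge\Box^n\varphi$ and $\Diamond^{\leq n}\varphi=\neg\Box^{\leq n}\neg\varphi$,
\item $\delta_0(\varphi)=\varphi$ and $\delta_{n+1}(\varphi)=\Diamond^{\leq n+1}\varphi\wedge\neg\Diamond^{\leq n}\varphi$.
\end{itemize}
The {\it degree} $\deg(\varphi)$ is the nesting depth of $\Box$ in $\varphi$.

\paragraph{Substitutions}
A {\it substitution} maps variables to formulas and fixes all but finitely many of them.
It acts on formulas leaving the parameters in place.
We write $\iota$ for the identity and $\theta\sigma$ for $x\mapsto\theta(\sigma(x))$.
The {\it blend} $[\chi\,?\,\sigma:\tau]$ of $\sigma$ and $\tau$ along a formula $\chi$ sends each variable $x$ moved by $\sigma$ or $\tau$ to
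$$(\chi\wedge\sigma(x))\vee(\neg\chi\wedge\tau(x))$$
and fixes the other variables.

\section{Semantics}

This section collects the facts about models that we need; see~\cite{BRV} for background.

\paragraph{Frames and models}
Frames $(W,R)$, models $M=(W,R,V)$ and the relation $M,s\models\varphi$ are defined as usual.
The {\it distance} from $s$ to $t$ is the least $n$ with $sR^nt$, or $\infty$ if there is none.
Thus $\delta_n(\varphi)$ holds exactly at the states at distance $n$ from the truth set of $\varphi$.
Let $M^\sigma$ be obtained from $M$ by interpreting each variable $x$ as the truth set of $\sigma(x)$.
Induction on formulas gives the following standard lemma.

\begin{lemma}\label{l:local}
\begin{enumerate}
\item $M^\sigma,s\models\varphi$ iff $M,s\models\sigma(\varphi)$.
\item If two models on the same frame agree on the atoms of $\varphi$ at all states within distance $\deg(\varphi)$ of $s$, then they agree on $\varphi$ at $s$.
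\end{enumerate}
\end{lemma}

\paragraph{Logics}
By a {\it logic} we mean a consistent normal modal logic.
It is closed under uniform replacement of all atoms, parameters included.
When the logic $L$ is understood, $\varphi\equiv\psi$ means $(\varphi\leftrightarrow\psi)\in L$.
We call $L$ {\it symmetric} if it extends $\KB$, that is, contains $x\rightarrow\Box\Diamond x$.
For $n\geq1$, $\Alt_n$ is the logic of the reflexive symmetric frames in which each state has at most $n$ successors, itself included.

An {\it $L$-model} is a model in which all members of $L$ are true at all states.
Its frame need not validate $L$.
Reinterpreting an atom as the truth set of a formula turns an $L$-model into an $L$-model.
The canonical model of $L$ is an $L$-model that refutes every formula outside $L$, and its relation is symmetric if $L$ is.

\paragraph{Layers}
Fix a variable $z$.
In a model, let $\ell(s)$ be the distance from $s$ to $V(z)$.
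For $i\in\N$, {\it layer} $i$ is $\{s:\ell(s)=i\}$, the truth set of $\delta_i(z)$.

\begin{lemma}\label{l:layers}
Let $L$ be symmetric and not pretransitive. In its canonical model,
\begin{enumerate}
\item each state of layer $i+1$ has a successor in layer $i$,
\item every layer is nonempty,
\item if $sRt$ and $\ell(s)$ is finite, then $|\ell(s)-\ell(t)|\leq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item~1 holds by the definition of distance, and item~3 by symmetry.
If layer $n+1$ were empty, $L$ would contain $\Diamond^{\leq n+1}z\rightarrow\Diamond^{\leq n}z$ and so be pretransitive.
Layer $0$ is then nonempty by item~1.
\end{proof}

\section{Unification}

In this section we fix a logic $L$ and a formula $\varphi$.

\paragraph{Unifiers}
A {\it unifier} of $\varphi$ is a substitution $\sigma$ with $\sigma(\varphi)\in L$.
We write $\sigma\preceq\tau$, and call $\tau$ an {\it instance} of $\sigma$, if there is $\theta$ such that $\theta\sigma(x)\equiv\tau(x)$ for all $x\in\var(\varphi)$.
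This is a preorder, and instances of unifiers are unifiers.
A set of unifiers is {\it complete} if every unifier is an instance of one of its members.
It is {\it minimal} if distinct members are incomparable.

\paragraph{Types}
A unifiable formula with no minimal complete set of unifiers is {\it nullary}.
Otherwise all such sets have the same size, and the formula is {\it unitary}, {\it finitary} or {\it infinitary} according as this size is $1$, finite and greater than $1$, or infinite.
The type of $L$ is the worst type of a unifiable formula, in the order unitary, finitary, infinitary, nullary.
Note that a finite complete set always contains a minimal complete set.

\begin{lemma}\label{l:min}
If $\tau$ belongs to a minimal complete set $\Sigma$ and $\rho$ is a unifier with $\rho\preceq\tau$, then $\tau\preceq\rho$.
\end{lemma}
\begin{proof}
Take $\tau'\in\Sigma$ with $\tau'\preceq\rho$. Then $\tau'\preceq\tau$, so $\tau'=\tau$.
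\end{proof}

\section{Blending substitutions}

The lemmas of this section hold both with and without parameters.

\begin{lemma}\label{l:blend}
Let $\eta=[\chi\,?\,\sigma:\tau]$ and $\deg(\psi)\leq d$.
In every model, $\eta(\psi)$ agrees with $\sigma(\psi)$ at the states satisfying $\Box^{\leq d}\chi$, and with $\tau(\psi)$ at the states satisfying $\Box^{\leq d}\neg\chi$.
\end{lemma}
\begin{proof}
The valuation of $M^\eta$ agrees with that of $M^\sigma$ where $\chi$ holds in $M$, and with that of $M^\tau$ elsewhere.
Apply Lemma~\ref{l:local}.
\end{proof}

The next lemma is the discriminator argument mentioned in the introduction.

\begin{lemma}\label{l:unitary}
Every pretransitive symmetric logic $L$ is unitary.
\end{lemma}
\begin{proof}
Let $\sigma$ unify $\varphi$.
Choose $n$ such that, for $\chi=\Box^{\leq n}\varphi$, the formula $\chi\rightarrow\Box\chi$ is in $L$.
Then $L$ contains $\Diamond\neg\chi\rightarrow\neg\chi$ and $\neg\chi\rightarrow\Box\Diamond\neg\chi$, hence $\neg\chi\rightarrow\Box\neg\chi$.
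Let $\varepsilon=[\chi\,?\,\iota:\sigma]$.
By Lemma~\ref{l:blend}, in the canonical model $\varepsilon(\varphi)$ agrees with $\varphi$ where $\chi$ holds and with $\sigma(\varphi)$ elsewhere.
So $\varepsilon$ unifies $\varphi$.
If $\tau$ is any unifier, then $\tau(\chi)\in L$, whence $\tau\varepsilon(x)\equiv\tau(x)$ for all variables $x$.
\end{proof}

Ghilardi and Sacchetti~\cite{GS} studied logics in which any two unifiers are instances of a third.
Symmetric logics have this property for unifiers with a common instance.

\begin{lemma}\label{l:glue}
Let $L$ be symmetric, and let $\sigma,\tau,\rho$ be unifiers of $\varphi$ with $\sigma\preceq\rho$ and $\tau\preceq\rho$.
Then $\varphi$ has a unifier $\mu$ with $\mu\preceq\sigma$ and $\mu\preceq\tau$.
\end{lemma}
\begin{proof}
Let $x$ range over $\var(\varphi)$, and choose $\theta,\theta'$ with $\theta\sigma(x)\equiv\rho(x)\equiv\theta'\tau(x)$.
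Let $d$ bound the degrees of the formulas $\sigma(x)$ and $\tau(x)$, and let $y$ be a variable occurring in none of them.
Put $e=\deg(\varphi)$, $D=2e+d$ and
$$\lambda=[\Box^{\leq D}y\,?\,\iota:\theta],\qquad
\lambda'=[\Box^{\leq D}\neg y\,?\,\iota:\theta'],\qquad
\mu=[y\,?\,\lambda\sigma:\lambda'\tau].$$
Replacing $y$ by $\top$ makes $\mu(x)$ equivalent to $\sigma(x)$, and replacing it by $\bot$ makes $\mu(x)$ equivalent to $\tau(x)$.
It remains to show that $\mu(\varphi)$ holds at each state $s$ of the canonical model.

If $s$ satisfies $\Box^{\leq e}y$ or $\Box^{\leq e}\neg y$, then by Lemma~\ref{l:blend}, $\mu(\varphi)$ agrees at $s$ with $\lambda\sigma(\varphi)$ or with $\lambda'\tau(\varphi)$.
Both belong to $L$.

Otherwise there are a $y$-state and a $\neg y$-state within distance $e$ of $s$.
Let $t$ be within distance $e$ of $s$.
By symmetry, both $\Box^{\leq D}y$ and $\Box^{\leq D}\neg y$ fail at every state within distance $d$ of $t$.
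By Lemma~\ref{l:blend}, $\lambda\sigma(x)$ agrees at $t$ with $\theta\sigma(x)$, and $\lambda'\tau(x)$ with $\theta'\tau(x)$.
Hence $\mu(x)$ agrees with $\rho(x)$ at every such $t$.
By Lemma~\ref{l:local}, $\mu(\varphi)$ agrees at $s$ with $\rho(\varphi)$, which belongs to $L$.
\end{proof}

\section{About the type with parameters}\label{s:par}

In this section $p$ is a fixed parameter.
With indices taken modulo $3$, let
$$\alpha_0=\Box^{\leq1}p,\qquad
\alpha_1=\Box^{\leq1}\neg p,\qquad
\alpha_2=\Box^{\leq2}(\neg\alpha_0\wedge\neg\alpha_1),$$
$$\boxplus\psi=\bigwedge_{c=0}^{2}\bigl(\alpha_c\rightarrow\Box^{\leq4}(\alpha_{c-1}\rightarrow\psi)\bigr).$$
Our nullary formula is $x\rightarrow\boxplus x$.

In a model, write $sSt$ if the distance from $s$ to $t$ is at most $4$ and, for some $c$, $s\models\alpha_c$ and $t\models\alpha_{c-1}$.
Then $\boxplus$ is the box of the relation $S$.
Since the $\alpha_c$ contain no variables, $\boxplus$ commutes with substitutions.
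Call a model {\it $d$-separated} if there are $n\in\N$, states $u,v$ and a formula $\chi$ such that
$$uS^nv,\qquad u\models\boxplus^{n+1}\bot\wedge\Box^{\leq d}\chi,\qquad v\models\Box^{\leq d}\neg\chi.$$

\begin{lemma}\label{l:model}
If $L$ is symmetric and not pretransitive, then for each $d\in\N$ there is a $d$-separated $L$-model.
\end{lemma}
\begin{proof}
Put $n=d+1$.
In the canonical model, reinterpret $p$ as the union of the layers $i\leq4n+11$ such that $i\bmod12\in\{0,1,2,3,4,8,10\}$.
This is the truth set of a formula, so we obtain an $L$-model, with the same layers.

The $\alpha_c$ have degree at most $3$.
At a state $s$ with $\ell(s)\leq4n+8$ we may therefore evaluate them as if the pattern continued through all layers.
Let $r=0$ if $\ell(s)=0$, and otherwise let $r\in\{1,\ldots,12\}$ be congruent to $\ell(s)$ modulo $12$.
The value of $p$ is as follows:
$$\begin{array}{c|ccccc|cccc|cccc}
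r&0&1&2&3&4&5&6&7&8&9&10&11&12\\\hline
p&1&1&1&1&1&0&0&0&1&0&1&0&1
\end{array}$$
By Lemma~\ref{l:layers}, a step changes the layer by at most one, and a step down is always available outside layer $0$.
Hence:
\begin{itemize}
\item $\alpha_0$ holds at $s$ if $r\leq3$, and fails if $r\geq5$.
\item $\alpha_1$ holds at $s$ if $r=6$, and fails if $r\notin\{6,7\}$.
\item $\alpha_2$ holds at $s$ if $r=10$, since all states within distance $2$ then have $8\leq r\leq12$.
It fails if $r\leq8$, since at most two steps down then lead to a state with $r\leq3$ or $r=6$.
\end{itemize}
Let block $0$ consist of layers $0,\ldots,4$, and block $j\geq1$ of layers $4j+1,\ldots,4j+4$.
We have shown, for $j\leq n+1$, that $\alpha_c$ can hold in block $j$ only if $c=j\bmod3$, and that $\alpha_{j\bmod3}$ holds throughout layer $4j+2$.

An $S$-step from block $j\leq n$ ends in block $j-1$, $j$ or $j+1$, and the number of that block is congruent to $j-1$ modulo $3$.
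So it ends in block $j-1$, and there is no $S$-step from block $0$.
Choose $u$ in layer $4n+2$.
Then $u\models\boxplus^{n+1}\bot$.
Descending from $u$ four layers at a time, we reach a state $v$ of layer $2$ with $uS^nv$.

Finally, let $\chi=\neg\Diamond^{\leq d+2}z$.
States within distance $d$ of $v$ have layer at most $d+2$, so they falsify $\chi$.
States within distance $d$ of $u$ have layer at least $4n+2-d>d+2$, so they satisfy $\chi$.
\end{proof}

\begin{lemma}\label{l:crit}
Let $L$ be any logic that has a $d$-separated $L$-model for each $d\in\N$.
Then $x\rightarrow\boxplus x$ is nullary in $L$.
\end{lemma}
\begin{proof}
The substitution $x\mapsto\bot$ is a unifier.
Suppose there is a minimal complete set, and let $\tau$ be a member having this unifier as an instance.
Put $\xi=\tau(x)$ and $d=\deg(\xi)$, and choose $\theta$ with $\theta(\xi)\equiv\bot$.

Let $y$ be a variable not occurring in $\xi$.
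For $k\geq1$, put
$$\gamma_k(y)=y\wedge\boxplus y\wedge\ldots\wedge\boxplus^{k-1}y\wedge\boxplus^k\bot.$$
In every model $\boxplus^k\bot$ implies both $\boxplus^ky$ and $\boxplus^{k+1}\bot$, so $\gamma_k(y)\rightarrow\boxplus\gamma_k(y)$ is in $L$.
As $\xi\rightarrow\boxplus\xi$ is in $L$ too, the substitution $\rho_k:x\mapsto\xi\vee\gamma_k(y)$ is a unifier.
Replacing $y$ by $\bot$ shows that $\rho_k\preceq\tau$.
By Lemma~\ref{l:min}, $\tau\preceq\rho_k$.
Applying $\theta$ to the variables of $\xi$ while replacing $y$ by $\top$ makes $\rho_k(x)$ equivalent to $\boxplus^k\bot$.
Therefore, for every $k\geq1$, there is $\theta_k$ with
$$\theta_k(\xi)\equiv\boxplus^k\bot.$$

Take a $d$-separated $L$-model, with its $n,u,v,\chi$, and let $\eta=[\chi\,?\,\theta_{n+1}:\theta]$.
By Lemma~\ref{l:blend}, $\eta(\xi)$ is true at $u$ and false at $v$.
But $\eta(\xi)\rightarrow\boxplus\eta(\xi)$ belongs to $L$, so the truth of $\eta(\xi)$ is preserved along $S$.
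This contradicts $uS^nv$.
\end{proof}

\begin{theorem}\label{th:main}
Consider unification with at least one parameter, and let $L$ be a symmetric logic.
\begin{enumerate}
\item If $L$ is pretransitive, then $L$ is unitary.
\item Otherwise $x\rightarrow\boxplus x$ is nullary in $L$ and in every logic contained in $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item~1 is Lemma~\ref{l:unitary}.
Item~2 follows from Lemmas~\ref{l:model} and~\ref{l:crit}, since an $L$-model is an $L'$-model whenever $L'\subseteq L$.
\end{proof}

\section{About the elementary type}

In this section there are no parameters.

\begin{theorem}\label{th:elem}
Consider elementary unification in a symmetric logic $L$.
\begin{enumerate}
\item $L$ is unitary iff it is pretransitive.
\item A minimal complete set of unifiers of a formula with $k$ variables has at most $4^k$ members. In particular, no formula is infinitary.
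\end{enumerate}
\end{theorem}
\begin{proof}
(1) One direction is Lemma~\ref{l:unitary}.
Suppose $L$ is not pretransitive and $\{\tau\}$ is complete for $x\rightarrow\Box x$.
Put $\xi=\tau(x)$ and $d=\deg(\xi)$.
Since $x\mapsto\top$ and $x\mapsto\bot$ are unifiers, there are $\theta,\theta'$ with $\theta(\xi)\equiv\top$ and $\theta'(\xi)\equiv\bot$.
By Lemma~\ref{l:layers}, the canonical model has a path from a state $u$ of layer $2d+1$ to a state $v$ of layer $0$.
Let $\eta=[\neg\Diamond^{\leq d}z\,?\,\theta:\theta']$.
By Lemma~\ref{l:blend}, $\eta(\xi)$ is true at $u$ and false at $v$.
This is impossible, as $\eta(\xi)\rightarrow\Box\eta(\xi)$ is in $L$.

(2) By induction on formulas, the value of an atom-free formula at a state of a symmetric model depends only on whether that state has a successor.
So there are at most four such formulas up to $\equiv$.
To each member $\sigma$ of a minimal complete set, associate the instance obtained by replacing all variables by $\bot$ in its values.
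Up to equivalence on the $k$ variables, there are at most $4^k$ such instances.
If members $\sigma$ and $\tau$ yield the same one, take $\mu$ from Lemma~\ref{l:glue}.
Lemma~\ref{l:min} gives $\sigma\preceq\mu\preceq\tau$, so $\sigma=\tau$.
\end{proof}

\paragraph{The line}
Let $Z$ be the frame on $\Z$ in which $iRj$ iff $|i-j|\leq1$.
A connected reflexive symmetric frame with at most three successors per state is a cycle or a finite or infinite path, with loops.
Each of these is a bounded morphic image of $Z$, by winding or folding.
Hence $\Alt_3$ is the logic of $Z$, and it is not pretransitive.

The next proof adapts a fact from symbolic dynamics: a mixing one-dimensional shift of finite type with a fixed point is a retract of a full shift (see~\cite{Boy,PS}).
We construct the retraction explicitly, because it has to be definable by modal formulas, which cannot tell left from right.

\begin{proposition}\label{p:line}
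In $\Alt_3$, every unifiable formula has a finite complete set of elementary unifiers.
\end{proposition}
\begin{proof}
{\it Reduction to degree at most $1$.}
Given $\varphi$, take a new variable $y_\psi$ for each subformula $\Box\psi$.
Let $\chi^\flat$ result from $\chi$ by replacing its outermost boxed subformulas by their variables, and put $\varphi'=\varphi^\flat\wedge\bigwedge_\psi(y_\psi\leftrightarrow\Box\psi^\flat)$.
By induction on subformulas, $\sigma$ unifies $\varphi'$ iff it unifies $\varphi$ and $\sigma(y_\psi)\equiv\sigma(\Box\psi)$ for all $\psi$.
Every unifier of $\varphi$ can be redefined on the new variables to meet this condition.
So a complete set for $\varphi'$ is complete for $\varphi$, and we may assume $\deg(\varphi)\leq1$.

\medskip\noindent{\it Words.}
Let $X=\var(\varphi)$, and call the subsets of $X$ {\it letters}.
For a letter $a$, let $\hat a$ be the conjunction of literals over $X$ that describes it.
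A model on $Z$ determines a word $(a_i)_{i\in\Z}$.
The value of $\varphi$ at $i$ depends only on $a_i$ and on the set $\{a_{i-1},a_i,a_{i+1}\}$.
Conversely, any condition on these two data is expressed by a Boolean combination of formulas $\hat a$ and $\Diamond\hat a$.

Call a triple $abc$ of letters {\it allowed} if it makes $\varphi$ true at its middle position.
The reverse of an allowed triple is allowed.
Form the directed graph on pairs of letters with an arrow $(a,b)\to(b,c)$ for each allowed $abc$.
Fix a letter $o$ such that $ooo$ is allowed, and let $C$ be the strongly connected component of $(o,o)$.
Reversing walks shows that $(a,b)\in C$ iff $(b,a)\in C$.
Call $abc$ {\it good} if it is allowed and $(a,b),(b,c)\in C$.

We claim that the goodness of $abc$ depends only on $b$ and $\{a,b,c\}$.
Goodness is invariant under reversal, so it suffices to compare $aba$ and $abb$.
If one of $aba$, $abb$, $bba$ is allowed, then all are.
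If $abb$ is good, then $(a,b)$ and $(b,a)$ lie in $C$, so $aba$ is good.
If $aba$ is good, the walk $(a,b)\to(b,b)\to(b,a)$ shows that $(b,b)\in C$, so $abb$ is good.
This proves the claim.
Hence some formula $\psi_o$ holds exactly at the middle positions of good triples.

\medskip\noindent{\it A unifier $\pi_o$.}
Choose $m\geq3$ and, for each $(a,b)\in C$, letters $f^{ab}_0,\ldots,f^{ab}_m$ such that
$$f^{ab}_0=a,\qquad f^{ab}_1=b,\qquad f^{ab}_{m-1}=f^{ab}_m=o,$$
and any three consecutive ones form an allowed triple.
This is possible because walks to $(o,o)$ can be padded with $o$'s.

In a model on $Z$ with word $(a_i)$, call the truth set of $\kappa=\Box^{\leq m}\psi_o$ the {\it core}.
Its complement is a union of intervals of $2m+1$ positions.
So a position $i$ at distance $j\in\{1,\ldots,m\}$ from the core has a unique nearest core position $k$.
Let $k'$ be the position adjacent to $k$ on the side of $i$, and call $(a_k,a_{k'})$ the {\it exit} of $i$.
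It lies in $C$, since the triple at $k$ is good.
Define a new word by
$$a'_i=\begin{cases}
a_i&\text{if $i$ is in the core,}\\
f^{ab}_j&\text{if $i$ is at distance $j\in\{1,\ldots,m\}$ from it, with exit $(a,b)$,}\\
o&\text{otherwise.}
\end{cases}$$
Reading outwards from an end of a core interval, we see $f^{ab}_0,\ldots,f^{ab}_m$.
Thus the triples centred in the core are unchanged, hence allowed.
Those centred at distance $1,\ldots,m-1$ are allowed by the choice of the $f^{ab}_j$.
All the others equal $ooo$.

The new word is definable.
For $1\leq j\leq m$, the positions at distance $j$ with exit $(a,b)$ are those satisfying $\beta^{ab}_j$, where
$$\beta^{ab}_1=\delta_1(\kappa)\wedge\hat b\wedge\Diamond(\kappa\wedge\hat a),\qquad
\beta^{ab}_{j+1}=\delta_{j+1}(\kappa)\wedge\Diamond\beta^{ab}_j.$$
For $x\in X$, let $\pi_o(x)$ be the disjunction of $\kappa\wedge x$, of all these $\beta^{ab}_j$ with $x\in f^{ab}_j$ and, if $x\in o$, of $\neg\Diamond^{\leq m}\kappa$.
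Let $\pi_o$ fix the other variables.
If $M$ has word $(a_i)$, then $M^{\pi_o}$ has word $(a'_i)$.
So $\pi_o$ unifies $\varphi$.
Moreover, if $\psi_o$ is true everywhere in $M$, then so is $\pi_o(x)\leftrightarrow x$.

\medskip\noindent{\it Completeness.}
Let $\sigma$ be a unifier, and let $d$ bound the degrees of the $\sigma(x)$ for $x\in X$.
Applied to the model on $Z$ with all variables false, $\sigma$ produces a constant word.
Let $o$ be its letter; then $ooo$ is allowed.
Take any model $M$ on $Z$ and any position $i$.
Obtain $N$ from $M$ by making all variables false outside $[i-d-1,i+d+1]$.
The word of $N^\sigma$ has only allowed triples.
By Lemma~\ref{l:local}, it agrees with the word of $M^\sigma$ at $i-1,i,i+1$, and it equals $o$ far from $i$ on both sides.
So the triple of $M^\sigma$ at $i$ is good.

Thus $\psi_o$ is true everywhere in $M^\sigma$, and $\sigma\pi_o(x)\leftrightarrow\sigma(x)$ is true everywhere in $M$.
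As $M$ was arbitrary, $\sigma\pi_o(x)\equiv\sigma(x)$ for all variables $x$.
Hence the finitely many $\pi_o$ form a complete set.
\end{proof}

\paragraph{The honeycomb}
Let $H$ be the reflexive symmetric frame on $\Z^2$ that joins $(i,j)$ to $(i+1,j)$ always, and to $(i,j+1)$ when $i+j$ is even.
Loops aside, this is the hexagonal tiling of the plane, so $H$ validates $\Alt_4$.
{\it Row} $j$ is $\Z\times\{j\}$.
The use below of unifiers that wind further and further around a circle follows an idea of Marra and Spada~\cite{MS} for \L ukasiewicz logic.

\begin{proposition}\label{p:honey}
Every symmetric logic $L\subseteq\Alt_4$ is nullary for elementary unification.
\end{proposition}
\begin{proof}
With indices modulo $7$, let
$$\varphi=\bigvee_c x_c\ \wedge\bigwedge_{c\neq c'}\neg(x_c\wedge x_{c'})\ \wedge\ \bigwedge_c\bigl(x_c\rightarrow\Box(x_{c-1}\vee x_c\vee x_{c+1})\bigr).$$
A model in which $\varphi$ is true everywhere colours its states by $\Z/7\Z$, so that each step changes the colour by $-1$, $0$ or $1$.
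The {\it weight} of a walk is the sum in $\Z$ of these changes.
In $H$, the weight of a hexagon is a multiple of $7$ of absolute value at most $6$, hence $0$.
Summing over the enclosed hexagons shows that every simple cycle has weight $0$.
So every closed walk in $H$ has weight $0$.

For $k\geq1$, let $\sigma_k$ give each state $s$ the colour $\min(k,\ell(s))\bmod7$.
Explicitly, $\sigma_k(x_c)$ is the disjunction of the $\delta_i(z)$ with $i<k$ and $i\bmod7=c$, together with $\neg\Diamond^{\leq k-1}z$ if $k\bmod7=c$.
Since $L$ is symmetric, $\sigma_k$ is a unifier.
Replacing $z$ by $\top$ shows that all the $\sigma_k$ have as an instance the unifier $\rho$ that gives every state the colour $0$.

Suppose there is a minimal complete set, and take a member $\tau\preceq\rho$.
By Lemmas~\ref{l:glue} and~\ref{l:min}, $\tau\preceq\sigma_k$ for all $k$.
Let $d$ bound the degrees of the $\tau(x_c)$, and put $k=8d+5$.
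On $H$ with $V(z)=\{(0,0)\}$, the colouring given by $\sigma_k$ assigns weight $k$ to the walk along row $0$ from $(0,0)$ to $(k,0)$.
Since $\tau\preceq\sigma_k$, this is also the colouring of $M^\tau$ for some model $M$ on $H$.

Obtain $N$ from $M$ by making all variables false in the rows $j>d$.
By Lemma~\ref{l:local}, the colouring of $N^\tau$ agrees with that of $M^\tau$ on row $0$.
On row $2d+1$ it agrees with the colouring that $\tau$ produces from the empty valuation, which is constant because $H$ is reflexive.
Each of $(0,0)$ and $(k,0)$ is joined to row $2d+1$ by a walk of length at most $2(2d+1)$.
These two walks, the walk along row $0$ and a walk along row $2d+1$ form a closed walk.
Its weight in $N^\tau$ is at least $k-4(2d+1)=1$, a contradiction.
\end{proof}

\begin{theorem}\label{th:alt}
For elementary unification, $\Alt_n$ is unitary if $n\leq2$, finitary if $n=3$ and nullary if $n\geq4$.
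In particular, adding one parameter changes the type of $\Alt_3$ from finitary to nullary.
\end{theorem}
\begin{proof}
For $n\leq2$ the frames are transitive, and Lemma~\ref{l:unitary} applies.
For $n=3$, use Proposition~\ref{p:line} and Theorem~\ref{th:elem}(1).
For $n\geq4$, use Proposition~\ref{p:honey}.
The last assertion follows from Theorem~\ref{th:main}.
\end{proof}

\section{About two variants}\label{s:variants}

In this section we change first the language and then the preorder.

\paragraph{Several modalities}
Let the language have finitely many boxes $\Box_1,\ldots,\Box_r$.
Write $\Box\varphi$ for $\bigwedge_i\Box_i\varphi$ and $R$ for the union of the accessibility relations, and let the degree count all boxes.
Pretransitivity, distance and layers refer to this $\Box$ and this $R$.
A logic is {\it cyclic} (cf.~\cite{KK}) if it contains $x\rightarrow\Box\Diamond^{\leq m}x$ for some $m\geq1$.
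All tense logics, and all extensions of a fusion of finitely many copies of $\KB$, are cyclic with $m=1$.
Nullarity with parameters of fusions such as $\mathbf{S5}\otimes\mathbf{S5}$ was studied in~\cite{Ros}.

\begin{theorem}\label{th:cyclic}
Let $L$ be a logic with finitely many modalities that contains $x\rightarrow\Box\Diamond^{\leq m}x$, where $m\geq1$.
Assume that there is at least one parameter if $m=1$, and that there are at least $m+2$ otherwise.
Then $L$ is unitary if it is pretransitive, and nullary if it is not.
\end{theorem}
\begin{proof}
Lemmas~\ref{l:local}, \ref{l:min} and~\ref{l:blend} are unaffected by the change of language.
The proof of Lemma~\ref{l:unitary} works with $\Diamond^{\leq m}$ in place of $\Diamond$, which settles the pretransitive case.

Suppose $L$ is not pretransitive.
Items~1 and~2 of Lemma~\ref{l:layers} hold as before.
Since $L$ contains $\Diamond^{\leq i}z\rightarrow\Box\Diamond^{\leq m+i}z$, a step from layer $i$ ends in a layer between $i-1$ and $i+m$.
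For $m=1$ this is item~3, and Section~\ref{s:par} applies unchanged.

For $m>1$, take parameters $p_c$ indexed modulo $m+2$, and redefine $\boxplus\psi$ as $\bigwedge_c(p_c\rightarrow\Box(p_{c-1}\rightarrow\psi))$.
This is again the box of a relation $S$, and it commutes with substitutions.
Lemma~\ref{l:crit} uses nothing else about $\boxplus$.
Given $d$, put $n=(m+1)d+1$.
In the canonical model, reinterpret $p_c$ as the union of the layers $i\leq n$ congruent to $c$.
Each $S$-step then lowers the layer by exactly one.
A descending path from layer $n$ to layer $0$, together with $\chi=\neg\Diamond^{\leq md}z$, shows that this $L$-model is $d$-separated.
\end{proof}

\paragraph{Comparison on all variables}
Return to one modality.
Write $\sigma\sqsubseteq\tau$ if there is $\theta$ with $\theta\sigma(x)\equiv\tau(x)$ for {\it all} variables $x$, as in~\cite{BG19}.
The proofs of Lemmas~\ref{l:min} and~\ref{l:unitary} work for $\sqsubseteq$.
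A set that is complete for $\sqsubseteq$ is complete for $\preceq$.
So, with parameters and with respect to $\sqsubseteq$, a symmetric logic is unitary if it is pretransitive, and is infinitary or nullary otherwise.

We do not know how to exclude the infinitary case in general.
The argument of~\cite{BG19,Jer} can be adapted to do so for logics of {\it trees}, that is, of symmetric frames that are connected and acyclic when loops are ignored.
By unravelling or by passing to universal covers, these logics include $\KB$, $\KDB$, $\KTB$ and all $\Alt_n$.

\begin{proposition}
With at least two parameters, every non-pretransitive logic $L$ of a class of trees is nullary with respect to $\sqsubseteq$.
\end{proposition}
\begin{proof}
Let $p,q$ be distinct parameters.
Redefine $\alpha_0,\alpha_1,\alpha_2$ as $\neg p\wedge\neg q$, $p\wedge\neg q$ and $q$, and $\boxplus\psi$ as $\bigwedge_c(\alpha_c\rightarrow\Box(\alpha_{c-1}\rightarrow\psi))$, with its relation $S$.
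Three consecutive states of an $S$-path are distinct, so in a tree every $S$-path is a shortest path.
Suppose $x\rightarrow\boxplus x$ has a minimal complete set for $\sqsubseteq$.
Define $\tau,\xi,d,\theta,\gamma_k$ as in Lemma~\ref{l:crit}.

First, $\xi\rightarrow\boxplus^{2d+1}\bot$ is in $L$.
Otherwise some model $M$ on a tree of the class has states with $u\models\xi$ and $uS^{2d+1}v$.
The balls of radius $d$ around $u$ and $v$ are disjoint.
Changing the valuation on the second ball to that of $M^\theta$ keeps $\xi$ true at $u$ and makes it false at $v$.
This contradicts the validity of $\xi\rightarrow\boxplus\xi$.

Now let $\sigma$ be the unifier that sends $x$ to $\gamma_{2d+2}(x)$ and fixes all other variables.
Then $\tau\sigma(x)\equiv\xi$, so $\sigma\sqsubseteq\tau$, and Lemma~\ref{l:min} gives $\tau\sqsubseteq\sigma$.
Hence $\gamma_{2d+2}(x)\rightarrow\boxplus^{2d+1}\bot$ is in $L$.
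Replacing $x$ by $\top$, so is $\boxplus^{2d+2}\bot\rightarrow\boxplus^{2d+1}\bot$.
As $L$ is not pretransitive, some tree of the class has states $u,v$ at distance $2d+1$.
Put $V(z)=\{v\}$, and make $\alpha_c$ true at $s$ for $c=\min(2d+1,\ell(s))\bmod3$.
Each $S$-step lowers this minimum by one, so the last implication fails at $u$, a contradiction.
\end{proof}

\section{Conclusion}

With parameters, the unification type of an extension of $\KB$ depends only on whether the logic is pretransitive.
Without parameters, pretransitivity still characterizes the unitary logics, and the infinitary type is still absent.
Among the other logics, however, the shape of the frames matters, as the line and the honeycomb show.

We leave three questions open.
Which non-pretransitive extensions of $\KB$ are finitary for elementary unification?
Is every non-pretransitive logic nullary with parameters, even if it is not cyclic?
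Does Theorem~\ref{th:main} hold in full when substitutions are compared on all variables?

\end{document}
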